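# Exact Convexification of Evolution Inclusions with Compact Semigroups: Sharp Dimension Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the inclusion $\dot x\in Ax+K$, where $A$ generates a compact semigroup on an infinite-dimensional Banach space and $K$ is a finite-dimensional compact set. We ask for the largest dimension up to which convexifying $K$ never changes the reachable set. First, for every such $A$ and every horizon, we construct a set $K$ of dimension at most four whose reachable set is neither convex nor closed. Next, for self-adjoint $A$, we prove that the critical dimension is two if the reciprocals of the distinct nonzero eigenvalues are summable, and zero otherwise. Finally, it is three for nonreal rotations, by less than a right angle, of negative self-adjoint generators whose eigenvalue gaps grow at least like a positive power of the eigenvalues. On a bounded interval, the critical dimension is therefore two for the heat equation and three for the linear Ginzburg–Landau equation.

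**Keywords:** optimal control, evolution inclusions, compact semigroups, Lyapunov–Aumann theorem, bang-bang principle, existence without convexity, Müntz spaces.

## 1 Introduction

Let $X$ be an infinite-dimensional real Banach space, let $A$ generate a $C_0$-semigroup $S(t)=e^{At}$ on $X$, and fix $T>0$. For a nonempty compact set $K\subset X$, consider the *Mayer problem* $(P)$:

$$\text{minimize}\quad \varphi(x(T)) \tag{1.1}$$

over mild trajectories of

$$\dot x(t)\in Ax(t)+K,\qquad x(0)=x_0,\qquad x(T)\in\Omega, \tag{1.2}$$

where $\varphi$ is lower semicontinuous and $\Omega$ is closed. We always assume that $\dim K$, the dimension of the affine hull of $K$, is finite. This is the case of finitely many scalar controls.

After time reversal, the states reachable at time $T$ form a translate of the Aumann integral

$$\mathcal R(K):=\Big\{\int_0^T S(t)v(t)\,dt\ \Big|\ v\colon[0,T]\to K\text{ measurable}\Big\}.$$

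Its closure is the compact convex set $\mathcal R(\operatorname{co}K)$. Indeed, $K$-valued controls are weakly dense among the relaxed ones, and the integral operator is compact. Call $K$ *exact* if $\mathcal R(K)=\mathcal R(\operatorname{co}K)$. If $K$ is exact, every feasible problem $(P)$ has a solution. Otherwise, minimizing the distance to a missing endpoint with $\Omega=X$ is a problem without a solution. Define the *convexity index*

$$\operatorname{ind}(A,T):=\sup\{m\ge0\mid \text{every compact }K\text{ with }\dim K\le m\text{ is exact}\}.$$

In finite-dimensional state spaces all compact sets are exact. This is the content of the bang-bang principle and of existence without convexity; see LaSalle [7], Neustadt [11], and Olech [12]. In infinite dimensions the general results involve closures; see Frankowska [2] for semilinear inclusions. Exact convexity for vector measures is characterized by a noninjectivity condition in Kluvánek and Knowles [6, Theorem V.1.1]. It holds in separable spaces over saturated measure spaces, which excludes a time interval; see Khan and Sagara [5]. Pouchol, Trélat, and Zhang [14] give sufficient conditions for exact reachability under nonconvex conic constraints, assuming dual attainment and avoidance of singular normals. Mizel and Seidman [9] prove the bang-bang property of time-optimal boundary controls for the one-dimensional heat equation using an inequality of Borwein and Erdélyi; cf. [1]. We know of no earlier result in which exactness depends on a finite threshold for $\dim K$.

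Our question comes from Mordukhovich and Wang [10]. In the proof of their Theorem 5.1, a convex hull is removed from a set-valued integral by appealing to the Lyapunov–Aumann theorem and the *compactness of the semigroup*. How much convexification can a compact semigroup actually absorb? For compact semigroups and every $T>0$ we prove the following.

- One always has $\operatorname{ind}(A,T)\le3$, even when $A$ has empty spectrum.
- If $A$ has infinitely many real eigenvalues, then $\operatorname{ind}(A,T)\le2$. For self-adjoint $A$ the index is $2$ or $0$, according to whether the Müntz series of its distinct eigenvalues converges or diverges.
- The index equals $3$ for nonreal rotations of self-adjoint generators under the gap assumption (H3) of Section 5. Thus the universal bound is sharp.

Exactness of planar sets and the two-point counterexample in the self-adjoint case follow quickly from known Müntz theorems. The new results are the two upper bounds and exactness in dimension three. The last rests on a one-sided estimate for exponential sums with analytic coefficients on sets of positive measure.

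Section 2 prepares the spectral and convexity tools. Section 3 proves the universal bound. Section 4 treats real eigenvalues, and Section 5 treats eigenvalues on a nonreal ray.

## 2 Tools of spectral and convex analysis

This section provides approximate eigenvectors for the negative results and an extreme point argument for the positive ones. The standing assumption is:

**(H1)** $\dim X=\infty$, and $S(t)$ is compact for every $t>0$.

Lebesgue measure is denoted by $|\cdot|$, and $c,C$ are positive constants that may change. For a linear map $B\colon\mathbb R^m\to X$ put

$$V_B:=\{B^*S(\cdot)^*p\mid p\in X^*\}\subset C([0,T];\mathbb R^m).$$

We call $\int_0^TS(t)Bu(t)\,dt$ the *endpoint* of $u$. Two controls $u,v$ have the same endpoint if and only if

$$\int_0^T\langle n(t),u(t)-v(t)\rangle\,dt=0\quad\text{for all }n\in V_B. \tag{2.1}$$

For compact $U\subset\mathbb R^m$, measurable selection shows that $\mathcal R(BU)$ is the set of endpoints of $U$-valued controls. Every $m$-dimensional $K$ is a translate of some $BU$, and translations do not affect exactness.

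**Lemma 2.1 (exponentially accurate quasimodes).** *Under* (H1) *there are $\tau>0$, numbers $\lambda_k\in\mathbb C$ with $\sigma_k:=\operatorname{Re}\lambda_k\to\infty$, and unit functionals $p_k$ on the complexification of $X$, tending weak\* to zero, such that*

$$\sup_{0\le t\le T}\|S(t)^*p_k-e^{-\lambda_kt}p_k\|=O(e^{-\tau\sigma_k}). \tag{2.2}$$

*If $A$ has infinitely many real eigenvalues, the $-\lambda_k$ may be taken to be these eigenvalues and the $p_k$ to be real eigenvectors of $A^*$.*

**Proof.** The semigroup is norm continuous for $t>0$, and $R(z):=(z-A)^{-1}$ is compact [13, Section 2.3]. By the Riemann–Lebesgue lemma, $\|R(\sigma+is)\|\to0$ as $|s|\to\infty$ for large fixed $\sigma$. The Neumann series extends this convergence uniformly to each vertical strip. Hence every right half-plane contains finitely many eigenvalues. If the spectrum is infinite, choose eigenvalues $-\lambda_k$ and unit eigenvectors $p_k$ of $A^*$.

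If the spectrum is finite, remove its finite-dimensional spectral subspace. On the complementary invariant subspace $Y\ne\{0\}$, the resolvent is entire and bounded in vertical strips. By the three lines theorem, the logarithm of

$$M(\sigma):=\sup_{\operatorname{Re}z=\sigma}\|R(z)|_Y\|$$

is convex. It tends to $-\infty$ as $\sigma\to+\infty$. Consequently $M(-k)>e^{\tau k}$ for some $\tau>0$ and all large $k$. Choose $\lambda_k$ with real part $k$ and $\|R(-\lambda_k)^*\|>e^{\tau k}$.

In both cases we obtain unit $p_k\in D(A^*)$ for which $q_k:=(A^*+\lambda_k)p_k$ has norm at most $e^{-\tau\sigma_k}$. For $x\in D(A)$,

$$\langle p_k,S(t)x\rangle=e^{-\lambda_kt}\langle p_k,x\rangle+\int_0^te^{-\lambda_k(t-s)}\langle q_k,S(s)x\rangle\,ds,$$

which gives (2.2). Also $\langle p_k,x\rangle=\lambda_k^{-1}(\langle q_k,x\rangle-\langle p_k,Ax\rangle)\to0$, and $D(A)$ is dense. $\triangle$

Fix such a sequence. Call $B\colon\mathbb R^m\to X$ *rich* if, for every $\nu\in\mathbb R^m$ and $l\in\mathbb N$, there are $k\ge l$ and $c\in\mathbb C$ with

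$$|c|\le\sigma_k,\qquad |cB^*p_k-\nu|<1/l. \tag{2.3}$$

**Lemma 2.2 (density of rich operators).** *Rich operators are dense in $\mathcal L(\mathbb R^m,X)$.*

**Proof.** It suffices to consider rational $\nu$. For fixed $\nu,l$ the requirement is open in $B$. Choose $x_k\in X$ with $\|x_k\|\le1$ and $|\langle p_k,x_k\rangle|\ge1/3$. Given $B$ and $\varepsilon>0$, put

$$B_k:=B+\varepsilon\langle\nu,\cdot\rangle x_k,\qquad c_k:=(\varepsilon\langle p_k,x_k\rangle)^{-1}.$$

Then $|c_k|\le3/\varepsilon$ and $c_kB_k^*p_k-\nu=c_kB^*p_k\to0$. Thus the requirement is also dense, and Baire's theorem applies. $\triangle$

For the positive results we use a family $\mathcal W$ of real continuous functions such that the equalities

$$\int_0^Tf(t)(u(t)-v(t))\,dt=0,\qquad f\in\mathcal W, \tag{2.4}$$

imply (2.1). Let $Z:=\operatorname{co}U$. For a $Z$-valued control $u$, let $\mathcal F(u)$ consist of the $Z$-valued controls $v$ satisfying (2.4). This set is nonempty, convex, and weakly compact in $L^2$, so it has extreme points. Since $\operatorname{ext}Z\subset U$, exactness follows if every $\mathcal F(u)$ contains a control with values in $\operatorname{ext}Z$.

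A bounded measurable field $d\colon I\to\mathbb R^m\setminus\{0\}$ is *free* on $I\subset[0,T]$ if every subset of $I$ of positive measure supports a nonzero real $g\in L^\infty$ with $\int gfd\,dt=0$ for all $f\in\mathcal W$. The next lemma is the argument of Lindenstrauss [8]; cf. [6].

**Lemma 2.3 (extreme controls).** *Let $v$ be an extreme point of $\mathcal F(u)$.*

(i) *If $d$ is free on $I$, then for a.e. $t\in I$ the point $v(t)$ is not the midpoint of a nondegenerate segment in $Z$ parallel to $d(t)$.*

(ii) *Suppose that nonzero constant fields are free on $[0,T]$. Let $Z_0$ be a face of $Z$, possibly $Z$ itself, that is a polytope or has dimension at most two. Then $v(t)\in\operatorname{ext}Z$ for a.e. $t$ with $v(t)\in Z_0$.*

**Proof.** If (i) fails, then $v\pm\varepsilon d\in Z$ on a set of positive measure for some $\varepsilon>0$. Take $g$ supported there as in the definition, with $|g|\le\varepsilon$. Then $v\pm gd\in\mathcal F(u)$, a contradiction.

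In (ii), $Z_0$ has at most countably many faces of positive dimension. Each nonextreme point of $Z_0$ lies in the relative interior of one of them. Apply (i) to one constant direction from each such face. $\triangle$

## 3 Nonconvexity for general compact semigroups

Our aim here is the bound $\operatorname{ind}(A,T)\le3$. Two coordinates of the control serve as a clock that selects an edge of $\operatorname{co}U$ at each time. The other two determine the direction of that edge. We choose the directions so that the endpoint determines the position on every edge. The use of successively dominating exponentials is borrowed from Somorjai's work on rational Müntz approximation [17].

**Lemma 3.1 (completeness along a field of directions).** *Let $B\colon\mathbb R^4\to X$ be rich, and let $0<2a<\min\{T,\tau\}$. Let $d_1,d_2\colon[0,a]\to\mathbb R^4$ be continuous, with last two coordinates $(1,0)$ and $(0,1)$, respectively. Then there are a compact $E\subset[0,a]$ with $|E|>0$ and a continuous $r\colon E\to\mathbb R$ with the following property. For every integer $i\ge0$, some sequence $n_l\in V_B$ satisfies*

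$$\langle n_l,d_1+rd_2\rangle\to t^i\ \text{ uniformly on }E,\qquad n_l\to0\ \text{ uniformly on }[2a,T]. \tag{3.1}$$

**Proof.** Fix $s\in(0,a]$ and $\nu\in\mathbb R^4$. Along a subsequence, (2.3) gives $|c_k|\le\sigma_k$ and $c_kB^*p_k\to\nu$. The functions

$$z_k(t):=\operatorname{Re}\big(c_ke^{\lambda_ks}B^*S(t)^*p_k\big)
=\operatorname{Re}\big(e^{\lambda_k(s-t)}c_kB^*p_k\big)+O(\sigma_ke^{-(\tau-s)\sigma_k})$$

belong to $V_B$ and tend to zero uniformly on compact subsets of $(s,T]$. Put $w_k(t):=\operatorname{Re}e^{\lambda_k(s-t)}$. The measure of $\{t\in[0,s]:|\cos(\eta(s-t))|<\varepsilon\}$ is $O(\varepsilon)$ uniformly in $\eta\in\mathbb R$. Therefore

$$1/w_k\to0,\qquad z_k/w_k\to\nu\quad\text{in measure on }[0,s]. \tag{3.2}$$

Equip the space $L^0$ of measurable functions on $[0,a]$ with the complete metric induced by $\varrho(g):=\int_0^a\min\{1,|g|\}\,dt$. For continuous $f$ and $\varepsilon>0$, let $\mathcal G(f,\varepsilon)$ consist of those $r\in L^0$ for which some $n\in V_B$ satisfies

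$$\varrho(\langle n,d_1+rd_2\rangle-f)<\varepsilon,\qquad\max_{[2a,T]}|n|<\varepsilon.$$

This set is open. To prove density, take a step function $\bar r$ with values $r_j$ on $(s_{j-1},s_j)$, where $0=s_0<\dots<s_N=a$, and take $0<\eta<\varepsilon$. Call $t$ *good for $n$* if

$$|\langle n(t),d_1(t)+\bar r(t)d_2(t)\rangle-f(t)|<\eta\,|\langle n(t),d_2(t)\rangle|. \tag{3.3}$$

We construct $n^j\in V_B$, $j=N,\dots,0$, such that $\max_{[2a,T]}|n^j|<\varepsilon$ and the bad points for $n^j$ in $(s_j,a)$ have measure less than $\eta$. Start with $n^N=0$. Given $n^j$, form $z_k$ with $s=s_j$ and $\nu=(0,0,-r_j,1)$. Every point of $(s_j,a)$ that is good for $n^j$ is good for $n^j+z_k$ when $k$ is large. On $(s_{j-1},s_j)$, divide (3.3) for $n^j+z_k$ by $|w_k|$. By (3.2), its two sides converge in measure to $0$ and $\eta$. Thus $n^{j-1}:=n^j+z_k$ works for large $k$.

At points good for $n^0$, define $r$ by $\langle n^0,d_1+rd_2\rangle=f$. Elsewhere put $r=\bar r$. Then $|r-\bar r|<\eta$ and $r\in\mathcal G(f,\varepsilon)$, which proves density.

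Baire's theorem gives $r\in\bigcap_{i,l}\mathcal G(t^i,1/l)$. For each $i$, pass to a subsequence converging almost everywhere. The theorems of Egorov and Lusin, applied with summable exceptional measures, produce $E$. $\triangle$

**Theorem 3.2 (universal failure in dimension four).** *Under* (H1)*, for every $T>0$ there is a compact $K\subset X$ with $\dim K\le4$ such that $\mathcal R(K)$ is neither convex nor closed. Hence $\operatorname{ind}(A,T)\le3$.*

**Proof.** For large real $z$, the operator $R(z)^*$ is compact and injective, so it is not a multiple of the identity. Choose $q\in X^*\setminus\{0\}$ that is not an eigenvector of it, and put $p:=(R(z)^*)^2q$. Then $p\in D((A^*)^2)$, and $p,A^*p$ are linearly independent.

For every $B\colon\mathbb R^4\to X$, the function $n:=B^*S(\cdot)^*p$ is of class $C^2$. Let $\hat n$ denote its first two coordinates. The condition $\det(\hat n(0),\hat n'(0))\ne0$ defines a nonempty open set of operators $B$. Choose a rich $B$ in this set.

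For small $a$ the determinant does not vanish on $[0,2a]$, so the polar angle of $\hat n$ has nonzero derivative there. Decreasing $a$, we see that $\gamma:=(\hat n/|\hat n|,0,0)$ satisfies

$$\langle n(t),\gamma(t)-\gamma(s)\rangle\ge c(t-s)^2,\qquad s,t\in[0,2a].$$

There are unique continuous fields $d_1,d_2$ orthogonal to $n$ and $n'$ with last coordinates as in Lemma 3.1. Take $E,r$ from that lemma and put $d:=d_1+rd_2$. Taylor's formula gives

$$|\langle n(t),d(s)\rangle|\le C(t-s)^2,\qquad s\in E,\quad t\in[0,2a].$$

Choose $0<\varepsilon<c/C$ and define the compact set

$$U:=\gamma([0,2a])\cup(\gamma+\varepsilon d)(E).$$

For $t\in E$, the maximizers of $\langle n(t),\cdot\rangle$ on $U$ are precisely $\gamma(t)$ and $\gamma(t)+\varepsilon d(t)$. For $t\in[0,2a]\setminus E$, the only maximizer is $\gamma(t)$.

Let $u_0$ be a measurable selection of maximizers on $[0,T]$ that equals $\gamma$ on $[0,2a]$. Put $u_1:=u_0+\varepsilon d\mathbf 1_E$ and $\bar u:=(u_0+u_1)/2$. Suppose that a $U$-valued control $v$ has the same endpoint as $\bar u$. Testing (2.1) with $n$ shows that $v(t)$ is a maximizer almost everywhere. Hence $v-\bar u=\varepsilon gd\mathbf 1_E$ on $[0,2a]$, with $|g|=1/2$.

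Testing with the functions in (3.1) now gives $\int_Eg(t)t^i\,dt=0$ for all $i\ge0$. Thus $g=0$ a.e. on $E$, a contradiction. For $K:=BU$, the endpoint of $\bar u$ is therefore a missing midpoint of $\mathcal R(K)$. It belongs to $\mathcal R(\operatorname{co}K)$, the closure of $\mathcal R(K)$. $\triangle$

When $X$ is reflexive, the theorem also applies to $A^*$. Thus compactness of the semigroup alone cannot justify the removal of the convex hull in [10] without a closure. This observation concerns the identity between set-valued integrals; we do not examine the optimality conditions themselves.

## 4 Generators with real eigenvalues

We now show that real eigenvalues lower the threshold by one. In addition to (H1), assume:

**(H2)** $A$ has infinitely many distinct real eigenvalues $-\lambda_1>-\lambda_2>\cdots$.

Let $p_k$ be corresponding real unit eigenvectors of $A^*$. Fix $B\colon\mathbb R^3\to X$ such that

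$$\text{the lines spanned by the nonzero }B^*p_k\text{ are dense in the projective plane.} \tag{4.1}$$

Such operators exist by Lemma 2.2. Under (4.1), $V_B$ contains functions $e^{-\mu t}\nu$ with $\mu$ arbitrarily large and $\nu$ arbitrarily close to any given nonzero vector.

Let $\mathcal S$ consist of the curves $\gamma=(y,z)$ that are smooth near $[0,T]$ and satisfy $y'>0$ and $(z'/y')'>0$. Let $\mathcal X$ be its closure in $C([0,T];\mathbb R^2)$. Write $d_\gamma:=(1,y,z)$. Call $\gamma\in\mathcal S$ *supported* if some smooth $n\in V_B$ satisfies

$$n_3(t)>0,\qquad\langle n(t),d_\gamma(t)\rangle=0,\qquad\langle n(t),d_\gamma(s)\rangle>0\ \text{ for }s\ne t. \tag{4.2}$$

**Lemma 4.1 (density of supported curves).** *Supported curves are dense in $\mathcal X$.*

**Proof.** Let $\gamma\in\mathcal S$, with its defining inequalities valid on a compact interval $J$ containing $[0,T]$ in its interior. Put $P:=z'/y'$ and $Q:=Py-z$. Since $Q'=P'y$, we have $Q=\psi(P)$ with $\psi'(P)=y$ and $\psi''>0$.

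Take a uniform partition $t_0<\dots<t_N$ of $J$ with step $h$, where $N\ge3$. Using (4.1) successively for $j=N,\dots,1$, choose

$$e^{-\mu_jt}(Q_j,-P_j,1)\in V_B$$

with

$$e^{-\mu_Nh}\le N^{-2},\qquad e^{\mu_j|J|-\mu_{j-1}h}\le N^{-2}\quad(2\le j\le N).$$

Choose $(P_j,Q_j)$ within $1/N$ of $(P(t_j),Q(t_j))$, and so close that these points form the graph of a strictly convex polygonal line with $P_1<\dots<P_N$. Note that $\mu_1>\dots>\mu_N>0$. Set

$$w_j:=e^{-\mu_j(t-t_j)},\qquad w:=\sum_jw_j,\qquad(\tilde P,\tilde Q):=w^{-1}\sum_jw_j(P_j,Q_j).$$

For $t\in[t_{j-1},t_j]$ we have $w_j\ge1$. Moreover, $w_i\le N^{-2}$ if $i\le j-2$, and $w_i\le N^{-2}w_{i-1}$ if $i\ge j+2$. Hence $(\tilde P,\tilde Q)\to(P,Q)$ uniformly on $J$ as $N\to\infty$.

Convexity is preserved by the total positivity of the exponential kernel; cf. Karlin [4]. Explicitly,

$$w^2\tilde P'=\sum_{i<j}w_iw_j(\mu_i-\mu_j)(P_j-P_i)>0.$$

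The Cauchy–Binet formula for the Wronskian of $(w,w\tilde P,w\tilde Q)$ gives

$$w^3(\tilde P'\tilde Q''-\tilde P''\tilde Q')=\sum_{i<j<l}w_iw_jw_l(\mu_i-\mu_j)(\mu_i-\mu_l)(\mu_j-\mu_l)
\begin{vmatrix}1&P_i&Q_i\\1&P_j&Q_j\\1&P_l&Q_l\end{vmatrix}>0.$$

Thus $\tilde Q=\tilde\psi(\tilde P)$ with $\tilde\psi''>0$. The functions $\tilde\psi$ converge to $\psi$ locally uniformly in the interior of $P(J)$. By convexity, so do their derivatives [15, Theorem 25.7]. Consequently

$$\tilde y:=\tilde\psi'(\tilde P),\qquad\tilde z:=\tilde P\tilde y-\tilde Q$$

converge uniformly to $y,z$ on $[0,T]$. Since $\tilde y'>0$ and $\tilde z'/\tilde y'=\tilde P$, the curve $\tilde\gamma:=(\tilde y,\tilde z)$ belongs to $\mathcal S$.

Finally, $n:=w(\tilde Q,-\tilde P,1)$ belongs to $V_B$, and

$$\frac{\langle n(t),d_{\tilde\gamma}(s)\rangle}{w(t)}=\tilde\psi(\tilde P(t))-\tilde\psi(\tilde P(s))-\tilde\psi'(\tilde P(s))\big(\tilde P(t)-\tilde P(s)\big).$$

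Strict convexity gives (4.2). $\triangle$

**Theorem 4.2 (failure in dimension three).** *Assume* (H1)*,* (H2)*, and* (4.1)*. For every $T>0$ there is $\gamma\in\mathcal X$ such that, with $U:=\{0\}\cup d_\gamma([0,T])$, the set $\mathcal R(BU)$ is neither convex nor closed. Hence* (H1) *and* (H2) *imply $\operatorname{ind}(A,T)\le2$.*

**Proof.** Let $\mathcal G_\varepsilon$ consist of those $\gamma\in\mathcal X$ for which some $n\in V_B$ satisfies

$$\langle n(t),d_\gamma(t)\rangle<\varepsilon,\qquad\langle n(t),d_\gamma(s)\rangle>|\gamma(s)-\gamma(t)|-\varepsilon\quad\text{for all }s,t\in[0,T]. \tag{4.3}$$

This set is open. It contains each supported curve: multiply the function in (4.2) by a large constant and use compactness of $\{(s,t):|\gamma(s)-\gamma(t)|\ge\varepsilon\}$.

Let $\mathcal H_{i,\varepsilon}$ consist of those $\gamma\in\mathcal X$ for which $\max_t|\langle n(t),d_\gamma(t)\rangle-t^i|<\varepsilon$ with some $n\in V_B$. This set is also open. If $(y,z)$ is supported by $n$, then $\gamma_\delta:=(y,z+\delta t^i/n_3)$ belongs to $\mathcal S$ for small $\delta>0$, and

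$$\langle n/\delta,d_{\gamma_\delta}\rangle=t^i.$$

By Lemma 4.1, all the sets $\mathcal G_\varepsilon$ and $\mathcal H_{i,\varepsilon}$ are dense. Baire's theorem gives a curve $\gamma$ lying in all of them for $i\ge0$ and $\varepsilon=1/l$.

The controls $0$ and $d_\gamma$ take values in $U$. Suppose that a $U$-valued control $v=(v_0,\hat v)$ has the same endpoint as $d_\gamma/2$. Here $v_0\in\{0,1\}$. By (4.3) and (2.1),

$$\int_0^T|\hat v-v_0\gamma|\,dt\le\int_0^T\langle n,v\rangle\,dt+\varepsilon T=\frac12\int_0^T\langle n,d_\gamma\rangle\,dt+\varepsilon T\le2\varepsilon T.$$

Hence $v=v_0d_\gamma$. Membership in the sets $\mathcal H_{i,\varepsilon}$ now gives $\int_0^T(v_0-\frac12)t^i\,dt=0$ for every $i$. This forces $v_0=1/2$, a contradiction. $\triangle$

**Theorem 4.3 (Müntz dichotomy).** *Assume* (H1) *and* (H2)*, and let $T>0$.*

(i) *If $\sum_k(1+|\lambda_k|)^{-1}=\infty$, then $\operatorname{ind}(A,T)=0$.*

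(ii) *If this series converges and the eigenvectors of $A^*$ with real eigenvalues separate the points of $X$, then $\operatorname{ind}(A,T)=2$. Moreover, every finite set is exact.*

*These alternatives cover all self-adjoint generators satisfying* (H1)*.*

**Proof.** For (i), choose by Baire's theorem $b\in X$ with $\langle p_k,b\rangle\ne0$ for all $k$. If $\int_0^T(u-\frac12)S(t)b\,dt=0$, then $u-\frac12$ annihilates every $e^{-\lambda_kt}$. By Müntz's theorem these functions span a dense subspace of $C[0,T]$, so $u=1/2$. Thus $\{0,b\}$ is not exact.

For (ii), the family $\mathcal W:=\{e^{-\lambda_kt}\}$ has the property required in (2.4). We use the following theorem of Borwein and Erdélyi [1]. If $0=\mu_0<\mu_1<\cdots$ and $\sum_{k\ge1}1/\mu_k<\infty$, then for each $s>0$ there is $C$ such that

$$\max_{[0,\rho]}|q|\le C\sup_Y|q|$$

for every $q\in\operatorname{span}\{x^{\mu_k}\}$ and every $Y\subset[\rho,1]$ with $|Y|\ge s$.

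Given $E\subset[0,T]$ of positive measure, choose $\theta$ so that $E_1:=E\cap[0,\theta]$ and $E_2:=E\setminus E_1$ have positive measure. If $\operatorname{span}\mathcal W$ were dense in $L^1(E)$, some sequence in it would converge to $\mathbf 1_{E_2}$ a.e. on $E$. By Egorov's theorem it would converge uniformly to zero on a subset of $E_1$ of positive measure. Multiply by $e^{\lambda_1t}$ and put $x=e^{-t}$. The quoted inequality then forces convergence to zero on $E_2$, a contradiction.

By the Hahn–Banach theorem, constant fields are free. Lemma 2.3(ii) proves exactness of planar sets and finite sets. Theorem 4.2 gives the upper bound. $\triangle$

For the Dirichlet heat equation on $(0,\pi)$, the index is two. Condition (4.1) holds for three actuators $\mathbf 1_{[\xi_j-\delta,\xi_j+\delta]}$ supported in $(0,\pi)$, provided that $\delta/\pi$ is irrational and $\pi,\xi_1,\xi_2,\xi_3$ are rationally independent. Indeed, $B^*p_k$ is then a nonzero multiple of $(\sin k\xi_j)_{j=1}^3$, and Kronecker's theorem applies. On the square $(0,\pi)^2$ the index is zero, since the $\lambda_k$ include all primes congruent to $1$ modulo $4$.

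## 5 Generators with eigenvalues on a nonreal ray

It remains to show that the bound in Theorem 3.2 is attained. We impose the following assumption, which implies (H1).

**(H3)** $X$ is a complex Hilbert space regarded as a real space, and $A=-\omega A_0$. Here $\omega=\alpha+i\beta$, $|\omega|=1$, $\alpha>0$, and $\beta\ne0$. The operator $A_0$ is self-adjoint with compact resolvent, and its distinct eigenvalues $0<\lambda_1<\lambda_2<\cdots$ satisfy

$$\lambda_{k+1}-\lambda_k\ge c\lambda_k^{2\kappa}\quad\text{for some }c>0,\ \kappa\in(0,1/2). \tag{5.1}$$

Dimensions of control sets are still real dimensions. High modes now oscillate as well as decay, and we shall show that their size is controlled by their positive part. We first record a standard consequence of Jensen's formula.

**Lemma 5.1 (modulus and argument).** *Let $h$ be holomorphic near the disc $|\zeta|\le9$. Suppose that $|h|\le e^L$ there and $\max_{|\zeta|\le1}|h|\ge e^{-L}$. Then one can write $h=|h|e^{i\phi}$ on $[-1,1]$ with*

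$$\int_{-1}^1\big|\log|h(x)|\big|\,dx+\operatorname{Var}\phi\le C_0L,$$

*where $C_0$ is an absolute constant.*

**Proof.** Choose $|\zeta_0|\le1$ with $|h(\zeta_0)|\ge e^{-L}$. Let $\zeta_1,\dots,\zeta_N$ be the zeros in $|\zeta-\zeta_0|\le4$. Jensen's formula on the concentric disc of radius $8$ gives $N\le2L/\log2$.

On the smaller disc write $h=e^H\prod_{j=1}^N(\zeta-\zeta_j)$. The maximum principle on the larger disc gives $\operatorname{Re}H\le L-N\log4$, while $\operatorname{Re}H(\zeta_0)\ge-L-N\log4$. By the Borel–Carathéodory inequality, $|\operatorname{Re}H|+|H'|\le CL$ on $[-1,1]$. Each linear factor contributes a bounded amount to the integral and at most $\pi$ to the variation. $\triangle$

The next proof uses the maximal term and central exponent of Wiman–Valiron theory; see Hayman [3].

**Theorem 5.2 (one-sided estimate with analytic coefficients).** *Let $\omega$ and $\lambda_k$ be as in* (H3)*. Let $D$ be a finite-dimensional complex normed space of functions holomorphic in a connected neighborhood of a compact interval $I$. Let $E\subset I$ have positive measure, and let $\theta\ge\sup E$. Then there is $k_0$ such that every finite sum*

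$$G(t)=\sum_{k\ge k_0}f_k(t)e^{-\omega\lambda_kt},\qquad f_k\in D,$$

*satisfies*

$$\max_k\|f_k\|e^{-\alpha\lambda_k\theta}\le\int_E(\operatorname{Re}G)^+\,dt. \tag{5.2}$$

**Proof.** Constants $c,C$ depend only on $D,I,\omega$, and $(\lambda_k)$. We fix a sufficiently small $\delta>0$ and then take $k_0$ sufficiently large, independently of $G$. Assume that some $f_k\ne0$. Put

$$M(s):=\max_k\|f_k\|e^{-\alpha\lambda_ks},\qquad s\in\mathbb R,$$

and let $\lambda(s)$ be the largest exponent attaining the maximum. The function $\lambda(\cdot)$ is nonincreasing, and $(\log M)'=-\alpha\lambda(\cdot)$ outside a finite set.

*Step 1: choice of a point.* By the Lebesgue density theorem, there are $E_0\subset E$ of positive measure and $\rho_0>0$ such that

$$|[t-\rho,t+\rho]\setminus E|\le\rho/40\qquad(t\in E_0,\ 0<\rho\le\rho_0). \tag{5.3}$$

Let $\mu_j:=(1+\delta)^j\lambda_{k_0}$ for $j\ge0$. From each interval $\{s:\mu_j\le\lambda(s)<\mu_{j+1}\}$ delete the points within $10\mu_j^{-\kappa}/\alpha$ of its endpoints. For large $k_0$, the total deleted measure is less than $|E_0|$. Choose a remaining $t\in E_0$ and write

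$$\lambda:=\lambda(t)=\lambda_\ell,\qquad\rho:=\lambda^{-\kappa},\qquad\Gamma:=\lambda\rho=\lambda^{1-\kappa}.$$

For $|s-t|\le10\rho/\alpha$ we have $|\lambda(s)-\lambda|\le\delta\lambda$, and hence

$$M(s)e^{\alpha\lambda(s-t)}\le M(t)e^{10\delta\Gamma}. \tag{5.4}$$

*Step 2: removal of the central exponent.* Define

$$h(\zeta):=\frac{G(t+\rho\zeta)e^{\omega\Gamma\zeta}}{M(t)}=\sum_kg_k(t+\rho\zeta)e^{-\omega(\lambda_k-\lambda)\rho\zeta},$$

where $g_k:=e^{-\omega\lambda_kt}f_k/M(t)$. Thus $\|g_k\|\le\|g_\ell\|=1$.

For $|\zeta|\le9$, put $s:=t+\rho\operatorname{Re}(\omega\zeta)/\alpha$. Since $\lambda_k\ge ck$,

$$|G(t+\rho\zeta)|\le CM(s-1/\lambda)\sum_ke^{-\alpha\lambda_k/\lambda}\le C\lambda M(s-1/\lambda).$$

Applying (5.4) at $s-1/\lambda$, we get $|h(\zeta)|\le C\lambda e^{10\delta\Gamma}\le e^{11\delta\Gamma}$.

For a lower bound, use the identity theorem and compactness of $I$ and of the unit sphere of $D$. They give an integer $q$ such that

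$$\max_{0\le j\le q}|f^{(j)}(s)|\ge c\|f\|\qquad(f\in D,\ s\in I).$$

Fix a nonzero smooth $\chi\ge0$ supported in $(-1,1)$, put $\xi:=i\bar\omega$, and consider

$$\int\chi(y)\,\overline{g_\ell(t+\rho\xi y)}\,h(\xi y)\,dy.$$

The term $k=\ell$ is at least $c\rho^{2q}$, by Taylor's formula and the equivalence of norms on polynomials of degree at most $q$. Every other term has the oscillating factor $e^{-i(\lambda_k-\lambda)\rho y}$. Integrating by parts $N:=2q+3$ times bounds it by $C(\rho|\lambda_k-\lambda|)^{-N}$.

By (5.1), the exponents are uniformly separated and $|\lambda_k-\lambda|\ge c\rho^{-2}$ for $k\ne\ell$. These terms therefore total at most $C\rho^{N-2}=C\rho^{2q+1}$. It follows that

$$\max_{|\zeta|\le1}|h|\ge c\rho^{2q}\ge e^{-11\delta\Gamma}.$$

*Step 3: oscillation.* Apply Lemma 5.1 with $L=11\delta\Gamma$. For $x\in[-1,1]$,

$$\operatorname{Re}G(t+\rho x)=M(t)e^{-\alpha\Gamma x}|h(x)|\cos(\phi(x)-\beta\Gamma x).$$

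Divide $[-1,-1/2]$ into intervals of length $2\pi/(|\beta|\Gamma)$ and a shorter remainder. The intervals on which $\phi$ oscillates by more than $\pi/6$ have total length at most $C\delta$. On each of the others, the cosine is at least $1/2$ on at least one sixth of the interval. By Chebyshev's inequality, the set where $|h|<e^{-\alpha\Gamma/4}$ also has measure at most $C\delta$.

Thus $\operatorname{Re}G(t+\rho x)\ge\frac12M(t)e^{\alpha\Gamma/4}$ on a set of $x$ of measure at least $1/12-C\delta-C/\Gamma\ge1/20$. By (5.3),

$$\int_E(\operatorname{Re}G)^+\ge\frac{\rho}{80}e^{\alpha\Gamma/4}M(t)\ge M(t)\ge M(\theta)$$

when $k_0$ is large. $\triangle$

From now on let $\mathcal W$ consist of the real and imaginary parts of the functions $e^{-\omega\lambda_kt}$. By the spectral theorem, (2.4) implies (2.1) for every real-linear $B$.

**Corollary 5.3 (analytic fields are free).** *Under* (H3)*, every nonvanishing field that is real analytic near a compact interval $I\subset[0,T]$ is free on $I$.*

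**Proof.** Let $D$ be the complex span of the holomorphic extensions of its coordinates. Given $E\subset I$ of positive measure, choose $\theta<\theta'$ so that $E_1:=E\cap[0,\theta]$ and $E_2:=E\cap[\theta',T]$ have positive measure. Apply Theorem 5.2 to $E_1$. Since $\sum_ke^{-\alpha\lambda_k(\theta'-\theta)}<\infty$, the corresponding sums satisfy

$$\|\operatorname{Re}G\|_{L^1(E_2)}\le C\|\operatorname{Re}G\|_{L^1(E_1)}.$$

The closure of their real parts in $L^1(E)$ meets $L^1(E_2)$ only at zero, so it has infinite codimension. Adding the finite-dimensional space of terms with $k<k_0$ leaves a proper closed subspace. The Hahn–Banach theorem supplies the required $g$. $\triangle$

**Theorem 5.4 (exactness in dimension three).** *Under* (H3)*, $\operatorname{ind}(A,T)=3$ for every $T>0$.*

**Proof.** Theorem 3.2 gives the upper bound. Corollary 5.3 and Lemma 2.3(ii) settle dimensions at most two. Let $U\subset\mathbb R^3$ be compact, let $Z=\operatorname{co}U$ have nonempty interior, and let $u$ be a $Z$-valued control.

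Fix a unit vector $b\in\mathbb R^3$. The maximizers of $\int_0^T\langle b,v\rangle\,dt$ on $\mathcal F(u)$ form a weakly compact face. Let $v$ be an extreme point of this face, and hence of $\mathcal F(u)$. Suppose that

$$E:=\{t\mid v(t)\notin\operatorname{ext}Z\}$$

has positive measure. We first construct an analytic normal to $Z$ along $v$.

Let $V$ be the space of finite sums $\operatorname{Re}\sum_ka_ke^{-\omega\lambda_kt}$ with $a_k\in\mathbb C^3$. With $w$ ranging over all $Z$-valued controls, the choice of $v$ gives

$$\max_w\inf_{n\in V}\int_0^T\langle b+n,w-v\rangle\,dt=0.$$

The integral is affine and separately continuous, and the controls form a weakly compact convex set. The minimax theorem [16] therefore allows the two operations to be interchanged. Put $\Delta(y,t):=\max_{x\in Z}\langle y,x-v(t)\rangle\ge0$. We obtain $n_j=\operatorname{Re}\sum_ka_{jk}e^{-\omega\lambda_kt}\in V$ with

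$$\int_0^T\Delta(b+n_j(t),t)\,dt\to0. \tag{5.5}$$

Each set $Z-v(t)$ has interior points and so contains a basis with rational coordinates. After shrinking $E$, still with $|E|>0$, one basis $b_1,b_2,b_3$ works for all $t\in E$. Then

$$\langle y,b_i\rangle^+\le\Delta(y,t)\qquad(t\in E,\ y\in\mathbb R^3). \tag{5.6}$$

Choose $\theta$ so that $E_1:=E\cap[0,\theta]$ and $E_2:=E\setminus E_1$ have positive measure. Take $k_0$ from Theorem 5.2 for $E_1$ and $D=\mathbb C$, and set $N_j:=1+\sum_{k<k_0}|a_{jk}|$. Apply (5.2) to the part of $\langle n_j,b_i\rangle$ with $k\ge k_0$. By (5.5) and (5.6),

$$|a_{jk}|\le CN_je^{\alpha\lambda_k\theta}\quad\text{for all }j,k.$$

Along a subsequence, $1/N_j\to\sigma$ and $a_{jk}/N_j\to a_k$ for each $k$, where $\sigma+\sum_{k<k_0}|a_k|=1$. Hence $(b+n_j)/N_j$ converges locally uniformly on $(\theta,\infty)$ to

$$n(t):=\sigma b+\operatorname{Re}\sum_ka_ke^{-\omega\lambda_kt}.$$

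The series converges in the half-plane $\operatorname{Re}(\omega t)>\alpha\theta$, so $n$ is real analytic. It is not identically zero. If $\sigma>0$, its limit at infinity is nonzero. If $\sigma=0$ and $a_k$ is the first nonzero coefficient, then $e^{\alpha\lambda_kt}n(t)$ is asymptotic to a nonzero periodic function. By (5.5), homogeneity, and Fatou's lemma,

$$\langle n(t),v(t)\rangle=H(t):=\max_{x\in Z}\langle n(t),x\rangle\quad\text{for a.e. }t\in(\theta,T].$$

The function $H$ is locally Lipschitz. At a point $t$ of differentiability, every maximizer $x$ satisfies $\langle n'(t),x\rangle=H'(t)$, because $H(s)-\langle n(s),x\rangle$ is minimal at $s=t$. For a.e. $t\in E_2$, the point $v(t)$ is the midpoint of a nondegenerate segment of maximizers. This segment is therefore orthogonal to both $n(t)$ and $n'(t)$.

Suppose that $d:=n\times n'$ is not identically zero. Its zeros are isolated, so there is a compact interval $I\subset(\theta,T]$ free of them with $|E_2\cap I|>0$. The segments just found are parallel to $d(t)$. This contradicts Corollary 5.3 and Lemma 2.3(i).

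If $n\times n'\equiv0$, choose such an interval avoiding the zeros of $n$. On it, $n/|n|$ is constant, so $v(t)$ lies almost everywhere in a fixed proper face of $Z$. This contradicts Lemma 2.3(ii).

Hence $v(t)\in\operatorname{ext}Z\subset U$ almost everywhere, and $v$ has the same endpoint as $u$. $\triangle$

**Corollary 5.5 (existence without convexity).** *Let $A=e^{i\vartheta}\partial_\xi^2$ on $L^2((0,\pi);\mathbb C)$ with Dirichlet conditions, where $|\vartheta|<\pi/2$, and fix $T>0$. Every feasible problem $(P)$ with $\dim K\le m$ has an optimal solution if and only if*

$$m\le2\quad\text{when }\vartheta=0,\qquad m\le3\quad\text{when }\vartheta\ne0.$$

*Above these thresholds, existence fails already for some problem with $\Omega=X$ and $\varphi(x)=\|x-\bar x\|^2$.*

**Proof.** The eigenvalues of $-\partial_\xi^2$ are $k^2$. Apply Theorem 4.3 for $\vartheta=0$ and Theorem 5.4, with $\kappa=1/4$, for $\vartheta\ne0$. Exact sets have compact reachable sets, which gives existence. For a set that is not exact, take $\bar x$ in the closure of the reachable set but outside it. $\triangle$

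Thus the values $0$, $2$, and $3$ of the index all occur for compact semigroups, and no larger value does. We do not know whether the value $1$ occurs.
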